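\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\dl}{\underline{\delta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Expt}{\mathsf{E}}

\title{\bf A Short Proof of the Misclustering Bounds\\
for a Time-Varying Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo, H\"ardle, and Tao bound the row and column misclustering rates of dynamic
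covariate-assisted spectral clustering, uniformly over time. We prove their
theorem, with its original constants, by a deterministic argument of about half
a page. The argument shows that the two bounds are never smaller than 256 and
128. The theorem therefore holds with probability one, but it does not imply
consistency. We trace this to a single term, and prove a second theorem without
that term, which does yield uniform consistency.
\end{abstract}

\section{Introduction}

Many networks have directed edges, node attributes, and communities that change
over time. \citet{GHT}, GHT hereafter, meet all three features in the
cryptocurrency market. They estimate the communities by dynamic
covariate-assisted spectral clustering (CASC), and their main result, Theorem 1,
bounds the fraction of misclustered nodes in all periods at once. Its proof
combines a reduction for approximate $k$-means, the Davis--Kahan theorem, the
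matrix Bernstein inequality, concentration of the degrees, and an analysis of
the kernel bias.

This paper makes two contributions. First, we prove the theorem without any of
these tools. Both bounds contain the term $4K_CP_{\max}/\dl$, where $K_C$ is the
number of column communities, $P_{\max}$ is the largest community size, and
$\dl$ is the smallest regularized degree. On $N$ nodes we have
$K_CP_{\max}\ge N$ and $\dl\le 2N$, so this term is at least 2. The other
factors cannot offset it, because a normalized Laplacian has norm at most one.
Both bounds thus exceed one, and every misclustering rate satisfies them. We
have not found this observation, or another proof of the theorem, in the
literature.

Second, since our proof shows that the stated bounds carry no information about
the algorithm, we supply a bound that does. It replaces the term above by one
that is small when the network changes slowly, and it gives the uniform
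consistency that GHT aimed for. The proof of their theorem does not depend on
this second result.

Our work belongs to the literature on spectral methods for blockmodels.
\citet{RQY} developed the directed co-clustering algorithm and the notion of
misclustering used here. \citet{BVR} and \citet{Zhang} added covariates. For
dynamic networks, \citet{PZ} introduced the kernel estimator, and \citet{KB}
recently studied directed co-clustering in vector autoregressions. The closest
precedent for our second theorem, apart from GHT, is \citet{KV}, who treat the
normalized Laplacian of a smoothed undirected graph with fixed block
probabilities.

Our techniques are classical. The norm bound for the Laplacian is an instance of
Schur's test. For the second theorem, we control the noise in the manner of
\citet{Oliveira}, \citet{CR}, and \citet{RQY}. We separate membership switches
from changes in the block probabilities as \citet{PZ} do, and we count errors as
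in \citet{RCY} and \citet{LR}.

Section~\ref{sec:main} describes the model and the algorithm and states the two
theorems. Section~\ref{sec:concl} concludes, and the appendix contains the
proofs. All references to GHT concern the arXiv version of August 2021. We have
not compared it with the 2024 journal version.

\section{Communities in a Time-Varying Network}\label{sec:main}

\subsection{Dynamic contextual stochastic blockmodel}

In each period $t=1,\dots,T$, the $N$ nodes form $K_R$ nonempty row communities
and $K_C$ nonempty column communities, with membership matrices $Z_{R,t}$ and
$Z_{C,t}$. As in GHT's theorem, $K=K_R\le K_C$. We take $K_C\ge2$, since
otherwise there is nothing to classify. The index $p$ ranges over $\{R,C\}$.

The population adjacency matrix is
\[
 \cA_t=\Psi^RZ_{R,t}B_tZ_{C,t}^\top\Psi^C\in[0,1]^{N\times N},
\]
where $B_t$ is the block matrix and $\Psi^p=\operatorname{Diag}(\psi^p)$ holds
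positive degree parameters. GHT also normalize $\psi^p$ within communities,
which we do not need. The observed matrix $A_t$ has zero diagonal, and its other
entries are independent Bernoulli variables with means $\cA_t(i,j)$.

For a nonnegative $N\times N$ matrix $A$, let $\tau=N^{-1}\sum_{i,j}A(i,j)$. Its
diagonal matrices of regularized degrees and its Laplacian are given by
\[
 D_R(i,i)=\sum_jA(i,j)+\tau,\quad D_C(j,j)=\sum_iA(i,j)+\tau,\quad
 L(A)=D_R^{-1/2}AD_C^{-1/2},
\]
with $L(0)=0$. We write $D_{p,t},L_t$ for these matrices when $A=A_t$, and
$\cD_{p,t},\cL_t$ when $A=\cA_t$.

Let $X\in\{0,1\}^{N\times R}$ be the covariates and $\cX=\Expt X$. The sample
and population similarity matrices are
\[
 S_t=L_t+\alpha_tXW_tX^\top,\qquad \cS_t=\cL_t+\alpha_t\cX\cW_t\cX^\top,
\]
where $\alpha_t\ge0$. Let $\omega$ be a constant bounding the spectral norms of
the weight matrices $W_t$ and $\cW_t$. GHT's proof uses $\omega=1$, and we allow
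any value.

Scale each column of $\cD_{p,t}^{-1/2}\Psi^pZ_{p,t}$ to unit length, and call
the result $Q_{p,t}$. Its columns have disjoint supports, so they are
orthonormal. Put $H_t=Q_{R,t}^\top\cS_tQ_{C,t}\in\mathbb R^{K\times K_C}$. In
their appendix, GHT model the columns of $\cX$ as lying in the ranges of both
$Q_{R,t}$ and $Q_{C,t}$. The columns and the rows of $\cS_t$ then lie in these
respective ranges, so that
\begin{equation}\label{eq:block}
 \cS_t=Q_{R,t}H_tQ_{C,t}^\top,
\end{equation}
and $H_t$ is the matrix they call $H_{\tau,t}$. We need \eqref{eq:block} only
for Theorem~\ref{thm:two}.

\subsection{Dynamic covariate-assisted spectral clustering}

Given a bandwidth $r$, the algorithm forms
\begin{equation}\label{eq:kernel}
 \widehat\cS_{t,r}=\frac1{r+1}\sum_{i=-r}^0W_{r,\ell}(i)S_{t+i},
 \qquad\text{where}\quad \frac1{r+1}\sum_{i=-r}^0W_{r,\ell}(i)=1
\end{equation}
and $|W_{r,\ell}(i)|\le W_{\max}$. The further moment conditions that GHT place
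on the kernel will not be used.

Let $\widehat U^R_t$ and $\widehat U^C_t$ hold the $K$ leading left and right
singular vectors of $\widehat\cS_{t,r}$, and let $\cU^R_t$ and $\cU^C_t$ hold
those of $\cS_t$. The algorithm scales the nonzero rows of $\widehat U^p_t$ to
unit length. It then fits $K_p$ centroids to them, with a sum of squared
distances at most $1+\varepsilon$ times the minimum. GHT call this step
spherical $k$-medians; the squared objective is the one they display.

Let $C^p_{i,t}$ be the centroid assigned to node $i$, and let $\cC^p_{i,t}$ be
the normalized $i$th row of $\cU^p_t$. Let $\cO^p_t$ be an orthogonal matrix
minimizing $\|\widehat U^p_t-\cU^p_t\cO^p_t\|_F$. The misclustered nodes are
\[
 \M^p_t=\bigl\{i:\ \|C^p_{i,t}-\cC^p_{i,t}\cO^p_t\|>
 \|C^p_{i,t}-\cC^p_{j,t}\cO^p_t\|\text{ for some }j\bigr\}.
\]
We also place in $\M^p_t$ every node whose row of $\widehat U^p_t$ is zero.

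\subsection{Classification consistency}

GHT work under four assumptions. Fix $\epsilon\in(0,1)$ and write
\[
 \dl=\min_{p,t,i}\cD_{p,t}(i,i),\qquad b=\sqrt{3\ln(16NT/\epsilon)},\qquad
 a=b/\dl^{1/2}.
\]

\begin{assumption}\label{as:1}
The blocks are assortative: $B_t(k,k)\ge B_t(k,k')$ for $k'\ne k$.
\end{assumption}

\begin{assumption}\label{as:2}
From one period to the next, no more than $s$ nodes change community.
\end{assumption}

\begin{assumption}\label{as:3}
For $k\le k'\le K$, we have $B_t(k,k')=f_{kk'}(t/T)$, where
$|f_{kk'}^{(\ell)}(x)-f_{kk'}^{(\ell)}(y)|\le L|x-y|^{\beta-\ell}$ on $[0,1]$
and $\ell=\lceil\beta\rceil-1$.
\end{assumption}

\begin{assumption}\label{as:4}
(i) $a<1$, and (ii) $\alpha_t\le a/(NR)$ for every $t$.
\end{assumption}

Let $P_{\max}$ be the largest size of any community in any period. Let
$\lambda_{K,t}>0$ be the $K$th singular value of $\cS_t$, and put
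$\lambda_{K,\max}=\max_t\lambda_{K,t}$. Let $\gamma_c$ be the smallest distance
between two columns of $H_t$, minimized over $t$. Let $m_r$ be the smallest row
norm among the matrices $\widehat U^R_t$ and $\cU^R_t$, and define $m_c$
likewise from the right singular vectors. GHT's appendix retains $K_C$ right
singular vectors in this last definition, and our proof covers that convention
too. A bound with a zero denominator is read as $+\infty$. Finally, put
\[
 \cE=(6+c_1)\frac{b}{\dl^{1/2}}
 +\frac{2K_C}{\dl}\bigl(\sqrt{2P_{\max}rs}+2P_{\max}\bigr)
 +\frac{P_{\max}L}{\dl\cdot\ell!}\Bigl(\frac rT\Bigr)^\beta .
\]
GHT leave unspecified the constant $c_1$, which arises from the norms of the
weight matrices. We allow any $c_1\ge0$ with $6+c_1\ge2\omega^2$. For their
value $\omega=1$, this means every $c_1\ge0$.

\begin{theorem}[GHT, Theorem 1]\label{thm:one}
Let $c_2(\varepsilon)=2^6(2+\varepsilon)^2$ and
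$c_3(\varepsilon)=2^7(2+\varepsilon)^2$. Under Assumptions
\ref{as:1}--\ref{as:4}, with probability at least $1-\epsilon$,
\begin{align}
 \sup_t\frac{|\M^R_t|}{N}&\le
 \frac{c_2(\varepsilon)KW_{\max}^2}{m_r^2N\lambda_{K,\max}^2}\,\cE^2,
 \label{eq:row}\\
 \sup_t\frac{|\M^C_t|}{N}&\le
 \frac{c_3(\varepsilon)KW_{\max}^2}{m_c^2N\gamma_c^2\lambda_{K,\max}^2}\,\cE^2.
 \label{eq:col}
\end{align}
\end{theorem}

\begin{remark}
We prove more. Under Assumption~\ref{as:4} alone, the right sides of
\eqref{eq:row} and \eqref{eq:col} are at least 256 and 128. The inequalities
thus hold for every realization, every bandwidth, and every clustering rule.
They also hold with $\min_t\lambda_{K,t}$ in place of $\lambda_{K,\max}$, as
this only enlarges the right sides.
\end{remark}

\begin{remark}
Remark 3 of GHT deduces consistency by letting $\lambda_{K,\max}$ grow like $N$.
For fixed $\omega$ this cannot happen, because Assumption~\ref{as:4} forces
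$\lambda_{K,\max}\le1+\omega$; see \eqref{eq:signal}. The term
$4K_CP_{\max}/\dl$ enters their proof when
$\|\cD_{p,t+i}^{-1/2}-\cD_{p,t}^{-1/2}\|$ is bounded by the sum of the two
norms. This discards the fact that most degrees change little between nearby
periods.
\end{remark}

Our second theorem uses that fact. Let $\rho=\max_{t,i,j}\cA_t(i,j)$, and let
$\Delta_r$ be the maximum of $\psi^R_i\psi^C_j|B_u(k,k')-B_t(k,k')|$ over all
$i,j,k,k'$ and $|u-t|\le r$. Define
\[
 \cE_*=2\omega a+\min\Bigl\{2,\ 6a+\frac{5\rho\sqrt{Nrs}+3N\Delta_r}{\dl}\Bigr\}.
\]
Let $\mu_{p,t}$ be the smallest row norm of $\cU^p_t$. Let $g_{p,t}$ be the
smallest value of $\|\cC^p_{i,t}-\cC^p_{j,t}\|$ over nodes in different
$p$-communities, with $g_{R,t}=\sqrt2$ if $K_R=1$.

\begin{theorem}\label{thm:two}
Suppose that \eqref{eq:block} and Assumptions \ref{as:2} and \ref{as:4} hold.
With probability at least $1-\epsilon$, for all bandwidths $r$, all $r<t\le T$,
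and $p\in\{R,C\}$,
\[
 \frac{|\M^p_t|}{N}\le
 \frac{c_3(\varepsilon)KW_{\max}^2}{\mu_{p,t}^2Ng_{p,t}^2\lambda_{K,t}^2}\,
 \cE_*^2 .
\]
Moreover $g_{R,t}=\sqrt2$, so the constant for the rows is $c_2(\varepsilon)$.
\end{theorem}

\begin{remark}
We always have $\mu_{R,t}\ge m_r$. We also have $\cE_*\le\cE$, by
\eqref{eq:bracket} and $2\omega\le\max\{6,2\omega^2\}\le6+c_1$.
Theorem~\ref{thm:two} differs from Theorem~\ref{thm:one} in two further ways. It
uses the singular value of the period being clustered, and it measures column
separation after the normalization that the algorithm performs.
\end{remark}

\begin{remark}
Suppose that $K$, $\omega$, $W_{\max}$, $\varepsilon$, and $N\rho/\dl$ are
bounded, and that $\lambda_{K,t}$, $g_{C,t}$, and $N\mu_{p,t}^2$ are bounded
away from zero. Theorem~\ref{thm:two} then gives
\[
 \max_{p}\,\max_{r<t\le T}\frac{|\M^p_t|}{N}
 =O\Bigl(\frac{\ln(NT/\epsilon)}{\dl}+\frac{rs}{N}
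 +\frac{\Delta_r^2}{\rho^2}\Bigr),
\]
which is uniform consistency when the three terms vanish. If $\psi^p_i\le1$ and
Assumption~\ref{as:3} covers every entry of $B_t$, then
$\Delta_r\le L(r/T)^\beta$ for $\beta\le1$, and
$\Delta_r\le(r/T)\max_{k,k',x}|f'_{kk'}(x)|$ for $\beta>1$.

For an example, take two communities of size $N/2$, with $\psi^p_i=1$,
$\alpha_t=0$, and edge probabilities $\rho$ within and $\rho/2$ across
communities. Then $\dl=3N\rho/2$, $\lambda_{2,t}=1/6$,
$N\mu_{p,t}^2=g_{p,t}^2=2$, and $\Delta_r=0$.
\end{remark}

\section{Conclusions}\label{sec:concl}

The misclustering bounds of GHT follow from elementary size estimates on the
quantities that appear in them. The same estimates show that the bounds cannot
certify the algorithm. Dynamic CASC is nevertheless uniformly consistent under
the conditions given after Theorem~\ref{thm:two}. That theorem does not quantify
any gain from the covariates, from averaging over periods, or from higher-order
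kernels. Doing so would require a finer analysis.

\newpage
\appendix
\begin{center}\Large Supplementary Appendix\end{center}

Section~\ref{sec:proofs} proves the two theorems. Section~\ref{sec:lemmas}
contains three lemmas, which are needed only for Theorem~\ref{thm:two}. We write
$\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the
Frobenius norm.

\section{Proof of Main Results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:one}}

\begin{proof}
Put $\kappa=1+\omega a$.

\medskip\noindent\emph{(1) The singular values are at most $\kappa$.}
For a nonnegative matrix $A\neq0$ and unit vectors $x,y$,
\begin{equation}\label{eq:schur}
 |x^\top L(A)y|\le\frac12\sum_{i,j}A(i,j)
 \Bigl(\frac{x_i^2}{D_R(i,i)}+\frac{y_j^2}{D_C(j,j)}\Bigr)\le1 .
\end{equation}
Since $\|\cX\|^2\le\|\cX\|_F^2\le NR$, Assumption~\ref{as:4}(ii) gives
\begin{equation}\label{eq:signal}
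 \|H_t\|\le\|\cS_t\|\le1+\alpha_tNR\,\omega\le\kappa,
 \qquad\text{and so}\qquad\lambda_{K,\max}\le\kappa .
\end{equation}

\noindent\emph{(2) The factor $\cE$ is at least $\kappa^2$.}
The column communities cover all nodes, so $K_CP_{\max}\ge N$. Each degree and
the average degree are at most $N$, so $\dl\le2N$. Hence
$4K_CP_{\max}/\dl\ge2$. As $a<1$,
\begin{equation}\label{eq:bracket}
 \cE\ge2+(6+c_1)a\ge2+2\omega^2a^2\ge\kappa^2 .
\end{equation}

\noindent\emph{(3) The remaining factors.}
A matrix with $k$ unit columns has squared row norms summing to $k$. Thus
$Nm_r^2\le K$ and $Nm_c^2\le K_C$. Fix $t$, let $h_1,\dots,h_{K_C}$ be the
columns of $H_t$, and set $h_0=h_{K_C}$. Since $H_t$ has $K$ rows,
\[
 Nm_c^2\gamma_c^2\le K_C\gamma_c^2\le\sum_{k=1}^{K_C}\|h_k-h_{k-1}\|^2
 \le4\|H_t\|_F^2\le4K\kappa^2 .
\]
Also $W_{\max}\ge1$, because the kernel weights average to one.

\medskip
The right side of \eqref{eq:row} is therefore at least
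$c_2(\varepsilon)\cE^2/\kappa^2\ge256$. The right side of \eqref{eq:col} is at
least $c_3(\varepsilon)\cE^2/(4\kappa^4)\ge128$. Both left sides are at most
one.
\end{proof}

\subsection{Proof of Theorem \ref{thm:two}}

\begin{proof}
Work on the event of Lemma~\ref{lem:noise}, which does not depend on $r$. Let
$t-r\le u\le t$. By \eqref{eq:schur} and Lemmas \ref{lem:noise} and
\ref{lem:drift},
\[
 \|L_u-\cL_t\|\le
 \min\Bigl\{2,\ 6a+\frac{5\rho\sqrt{Nrs}+3N\Delta_r}{\dl}\Bigr\}.
\]
As in \eqref{eq:signal}, the covariate parts of $S_u$ and $\cS_t$ each have norm
at most $\omega a$. Hence $\|S_u-\cS_t\|\le\cE_*$, and \eqref{eq:kernel} gives
$\|\widehat\cS_{t,r}-\cS_t\|\le W_{\max}\cE_*$. Now apply
Lemma~\ref{lem:cluster}.
\end{proof}

\section{Technical Lemmas}\label{sec:lemmas}

One identity handles both the sampling noise and the drift over time. If $A$ and
$A'$ have positive regularized degrees $D_p$ and $D'_p$, then
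\begin{equation}\label{eq:tele}
\begin{split}
 L(A)-L(A')={}&\bigl\{I-(D_R/D_R')^{1/2}\bigr\}L(A)
 +(D_R')^{-1/2}(A-A')D_C^{-1/2}\\
 &+L(A')\bigl\{(D_C'/D_C)^{1/2}-I\bigr\},
\end{split}
\end{equation}
because the right side telescopes. The quotients are taken along the diagonal.

\begin{lemma}\label{lem:noise}
With probability at least $1-\epsilon$, we have $\|L_t-\cL_t\|\le6a$ for all
$t$.
\end{lemma}

\begin{proof}
By \eqref{eq:schur}, we may assume $a\le1/3$. Since $b^2>8$, it follows that
$1/\dl=a^2/b^2\le a/24$.

We use the following case of the matrix Bernstein inequality
\citep[Theorem~1.6]{Tropp}. Let $Y_k$ be finitely many independent, centered
$d_1\times d_2$ random matrices. Suppose that every $\|Y_k\|$, as well as
$\|\sum_k\Expt Y_kY_k^\top\|$ and $\|\sum_k\Expt Y_k^\top Y_k\|$, is at most
$\nu$. Then
\begin{equation}\label{eq:bern}
 \Pr\Bigl(\Bigl\|\sum_kY_k\Bigr\|\ge x\Bigr)\le(d_1+d_2)e^{-x^2/(3\nu)},
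 \qquad0\le x\le3/2 .
\end{equation}
Fix $t$, drop it from the notation, and put $\xi_{ij}=A(i,j)-\cA(i,j)$.

First, apply \eqref{eq:bern} to the matrices
$\xi_{ij}e_ie_j^\top/\sqrt{\cD_R(i,i)\cD_C(j,j)}$, $i\ne j$, where $e_i$ is the
$i$th coordinate vector. Both variance matrices are diagonal, and
$\Expt\xi_{ij}^2\le\cA(i,j)$, so we can take $\nu=1/\dl$. The omitted diagonal
has norm at most $1/\dl$. With $x=a$, we get
\begin{equation}\label{eq:adj}
 \|\cD_R^{-1/2}(A-\cA)\cD_C^{-1/2}\|\le a+1/\dl\le2a
\end{equation}
outside an event of probability $2Ne^{-b^2/3}$.

Second, for each node $k$,
\[
 \frac{D_R(k,k)}{\cD_R(k,k)}-1=\sum_{i,j}w_i\xi_{ij},\qquad
 w_i=\frac{\mathbf 1_{\{i=k\}}+1/N}{\cD_R(k,k)}\le\frac2\dl .
\]
Since $\sum_{i,j}w_i\cA(i,j)=1$, the terms with $i\ne j$ satisfy the scalar case
of \eqref{eq:bern} with $\nu=2/\dl$. The terms with $i=j$ contribute at most
$2/\dl$ in absolute value. With $x=\sqrt2a$, we get
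\begin{equation}\label{eq:deg}
 \Bigl|\frac{D_R(k,k)}{\cD_R(k,k)}-1\Bigr|\le\sqrt2a+\frac a{12}
 \le\frac{3a}2\le\frac12
\end{equation}
outside an event of probability $2e^{-b^2/3}$. The same holds for each column
degree. Over all periods, the failure probabilities sum to at most
$6NTe^{-b^2/3}<\epsilon$.

Finally, apply \eqref{eq:tele} with $A'=\cA$. For $y\ge1/2$ we have
$|y^{\pm1/2}-1|\le|y-1|$. By \eqref{eq:schur} and \eqref{eq:deg}, the first and
last terms thus have norm at most $3a/2$ each. By \eqref{eq:adj} and
\eqref{eq:deg}, the middle term has norm at most $2\sqrt2a\le3a$.
\end{proof}

\begin{lemma}\label{lem:drift}
Under Assumption~\ref{as:2}, if $|u-t|\le r$, then
\[
 \|\cL_u-\cL_t\|\le(5\rho\sqrt{Nrs}+3N\Delta_r)/\dl .
\]
\end{lemma}

\begin{proof}
Let $J_p$ be the set of nodes whose $p$-community differs between periods $u$
and $t$. Then $|J_p|\le q$, where $q=\min\{rs,N\}\le\sqrt{Nrs}$. At most $2qN$
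entries lie in a row of $J_R$ or a column of $J_C$. Both Laplacians have entries
in $[0,\rho/\dl]$, so this part of $\cL_u-\cL_t$ has Frobenius norm at most
$\rho\sqrt{2Nrs}/\dl$.

On the remaining submatrix $J_R^c\times J_C^c$, each entry of $\cA_u-\cA_t$ is
at most $\Delta_r$ in absolute value. Hence the sum of a full row outside $J_R$,
or of a full column outside $J_C$, changes by at most $N\Delta_r+\rho q$. The
average degree changes by at most $N\Delta_r+2\rho q$. If $d$ and $d'$ are the
two regularized degrees of such a row or column, in either order, then
\[
 \bigl|1-\sqrt{d/d'}\bigr|=\frac{|d-d'|}{d'+\sqrt{dd'}}
 \le\frac{2N\Delta_r+3\rho q}{2\dl}.
\]
Restrict \eqref{eq:tele}, with $A=\cA_u$ and $A'=\cA_t$, to this submatrix. The
last display bounds the norms of the first and last terms. The middle term has
norm at most $N\Delta_r/\dl$. Adding all contributions and using $3+\sqrt2<5$
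proves the claim.
\end{proof}

\begin{lemma}\label{lem:cluster}
Suppose that \eqref{eq:block} holds, and put
$\eta=\|\widehat\cS_{t,r}-\cS_t\|$. Then $g_{R,t}=\sqrt2$ and
\[
 |\M^p_t|\le
 \frac{c_3(\varepsilon)K\eta^2}{\mu_{p,t}^2g_{p,t}^2\lambda_{K,t}^2}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:block}, $\cS_t$ has rank $K$, and $\cU^p_t=Q_{p,t}V_p$ for a
$K_p\times K$ matrix $V_p$ with orthonormal columns. The row of $\cU^p_t$ for a
node in community $k$ is a positive multiple of row $k$ of $V_p$. Thus
$\cC^p_{i,t}$ depends only on the community of $i$. The matrix $V_R$ is square,
so its rows are orthonormal and $g_{R,t}=\sqrt2$.

We now drop $p$, $r$, and $t$, transposing both similarity matrices if $p=C$.
We may assume $\mu,g>0$. Let $\Pi=\widehat U\widehat U^\top$. A truncated
singular value decomposition is a best rank-$K$ approximation, so
$\|(I-\Pi)\widehat\cS\|\le\eta$. This gives the usual $\sin\Theta$ estimate
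\[
 \lambda_K\|(I-\Pi)\cU\|\le\|(I-\Pi)\cS\|\le2\eta .
\]
Let $\sigma_1,\dots,\sigma_K\in[0,1]$ be the singular values of
$\cU^\top\widehat U$, and let $z_i$ be the norm of row $i$ of
$\widehat U-\cU\cO$. By the choice of $\cO$,
\begin{equation}\label{eq:sin}
 \sum_iz_i^2=2\sum_k(1-\sigma_k)\le2\sum_k(1-\sigma_k^2)
 =2\|(I-\Pi)\cU\|_F^2\le\frac{8K\eta^2}{\lambda_K^2}.
\end{equation}

Let $G$ be the set of nonzero rows of $\widehat U$. For nonzero vectors,
$\bigl\|x/\|x\|-y/\|y\|\bigr\|\le2\|x-y\|/\|y\|$. Hence, for $i\in G$, the
normalized $i$th row of $\widehat U$ is within $2z_i/\mu$ of $\cC_i\cO$. The
points $\cC_i\cO$ take at most $K_p$ values, so they are a feasible choice of
centroids. Approximate optimality and the triangle inequality give
\[
 \sum_{i\in G}\|C_i-\cC_i\cO\|^2
 \le\bigl(1+\sqrt{1+\varepsilon}\bigr)^2\sum_{i\in G}\frac{4z_i^2}{\mu^2}
 \le\frac{4(2+\varepsilon)^2}{\mu^2}\sum_{i\in G}z_i^2 .
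\]
If $i\in G$ is misclustered, then for some $j$ in another community,
$g\le\|\cC_i-\cC_j\|\le2\|C_i-\cC_i\cO\|$. If $i\notin G$, then $z_i\ge\mu$.
Since $g\le2$, the two cases together give
\[
 |\M|\le\frac{16(2+\varepsilon)^2}{\mu^2g^2}\sum_iz_i^2 ,
\]
and \eqref{eq:sin} finishes the proof.
\end{proof}

\end{document}
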